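# HETEROGENEOUS MULTISCALE MULTIVARIATE AUTOREGRESSIVE MODEL WITHOUT MIXING: EXISTENCE, RESTRICTED EIGENVALUES AND ORACLE INEQUALITY FOR ADDITIVE DICTIONARIES

Claude

*Autonomous unpublished manuscript*

The HM-MVAR model of Spaziani, Girardeau, Bethus and Reynaud-Bouret couples spike trains with the wavelet coefficients of local field potentials. Its Lasso estimator is known to satisfy an oracle inequality on the event where the Gram matrix has the Restricted Eigenvalue property, but the probability of this event was left open. We solve this problem for additive dictionaries, a class which, together with the constant function, contains all the examples proposed with the model. We assume summable interactions, spiking probabilities bounded away from 0 and 1, and a spectral radius condition bearing only on the interactions that use unbounded masks. Neither stationarity nor mixing is required. We bound the centered Gram matrix from below by an explicit matrix computed from independent variables. For an identifiable dictionary and suitable weights, the oracle inequality then holds with high probability. Up to explicit constants of the model and of the dictionary, the required observation time is linear in the sparsity and in the maximal lag, and logarithmic in the dimension. An example shows that this order is needed for the Restricted Eigenvalue property. The same spectral radius condition yields a block stationary solution with Gaussian tails.

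*MSC2020 subject classifications:* Primary 62M10, 62J07; secondary 60G10, 62P10.

*Keywords and phrases:* Autoregressive process, Hawkes process, Lasso, Restricted eigenvalue, Functional connectivity.

## 1. Introduction

An electrode implanted in the brain records the spikes of individual neurons together with a local field potential (LFP). The former are binary and rare. The latter is continuous, and splits into rhythms living on different time scales. Functional connectivity is the directed graph of the influences between all these signals. Since the possible edges are many and the recordings are short, one wants to know how long a recording must be for a sparse estimator of this graph to be reliable.

Spaziani, Girardeau, Bethus and Reynaud-Bouret [18] introduced the Heterogeneous Multiscale MultiVariate AutoRegressive (HM-MVAR) model for such data and proved two theorems. Their Theorem 3.2 gives a block stationary solution when all interactions are small. Moments beyond the first are obtained only if the masks, that is, the nonlinearities applied to the wavelet coefficients, are bounded. Their Theorem 4.8 is an oracle inequality for a weighted Lasso on a bounded dictionary. It holds on the event where the Gram matrix has the Restricted Eigenvalue (RE) property. The authors explain that they cannot control this event, because the tools for binary processes and those for Gaussian processes do not combine. Their theorem therefore does not yet guarantee any rate with positive probability.

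For spike trains alone, the Gram matrix of a stationary linear Hawkes process was studied in [8] for a fixed number of neurons and in [19] in high dimension. Ost and Reynaud-Bouret [14], whose work is the closest to [18], prove RE for binary chains having a subcritical, exponentially decaying Kalikow decomposition. Count processes with few lags or prescribed kernels are treated in [12]. For Bernoulli autoregressions with many lags, Pandit et al. [15] need a sample size cubic in the sparsity, a contraction condition, and an assumed lower bound on the spectral density.

For continuous signals alone, RE is known for independent Gaussian rows [16] and for stable Gaussian processes [2]. These proofs use joint Gaussianity, which is lost as soon as a spike or a nonlinear mask acts on a rhythm.

For mixed data, stationarity under contraction conditions is studied in [6]. Leblanc [10] proves existence, stability and ergodic results for a continuous time relative of the HM-MVAR model, and exponential moments in the linear case. His spectral radius condition involves the spike interactions as well as the autoregressive ones.

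We know of no RE result for the HM-MVAR model. The present work has four aims.

- Show that a block stationary solution with Gaussian tails exists under a spectral radius condition (S) on the unbounded masks only (Theorem 3.2).
- Prove RE with high probability for identifiable additive dictionaries, under (S) and non-degeneracy of the spiking probabilities (Theorem 4.2 and Corollary 4.3). The memory may be infinite and merely summable.
- Deduce, for suitable weights, an oracle inequality with no assumption on the random Gram matrix (Theorem 4.4). It also covers unbounded dictionaries and the constant function.
- Show on examples which features of these bounds cannot be improved (Proposition 5.1).

The main new tool is a lower bound on the fluctuations of additive functionals of the process (Lemmas A.1 and A.2). It comes from resampling one coordinate at a time, and it treats spikes and wavelet coefficients alike. It is in the spirit of the Hammersley–Chapman–Robbins inequality [4] and of Chatterjee's perturbation method [5]. We combine it with two known ideas: the replacement of mixing by conditional lower bounds on successive blocks [17], and Maurey's sampling argument as used in [11, 13].

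Section 2 recalls the model. Section 3 deals with existence, Section 4 with estimation, and Section 5 with the examples. All proofs are in the Appendix.

## 2. The HM-MVAR model

### 2.1. Notation

We write $a:b$ for the integers from $a$ to $b$. There are $M$ neurons and $P$ LFPs, each LFP having rhythms $j\in 0:J$. An *index* $i$ is a neuron $m$ or a rhythm $(p,j)$. A neuron produces a variable $S^m_t\in\{0,1\}$ at each $t\in\mathbb Z$. The rhythm $(p,j)$ produces a real wavelet coefficient every $2^{J+1-j}$ time steps if $j\ge1$, and every $2^J$ steps if $j=0$.

A *site* $u=(i_u,t_u)$ is an index together with a time at which it produces a variable, denoted $Y_u$. We speak of spike sites and rhythm sites. A *block* consists of $2^J$ consecutive times, and contains $P2^J$ rhythm sites. We write $u+b2^J$ for the translate of $u$ by $b$ blocks, and *periodic* means invariant under these translations. A process is *block stationary* if its law is invariant under them. Sites are totally ordered, first by time and then by index.

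### 2.2. Evolution of the process

Equations (2) and (4) of [18] can be written together. For each site $v$, let

$$f_v=\mu_v+\sum_{u:\,t_u<t_v}h_{vu}(Y_u),\qquad 
h_{vu}(y)=\begin{cases}h^{i_v}_{i_u}(t_v-t_u)\,y&\text{for a spike site }u,\\[2pt] \sum_\chi h^{i_v}_{i_u,\chi}(t_v-t_u)\,\chi(y)&\text{for a rhythm site }u.\end{cases}\tag{1}$$

The masks $\chi$ are finitely many 1-Lipschitz functions with $\chi(0)=0$. Those acting on a neuron are bounded. Given the preceding sites,

$$Y_v\sim \mathrm{Bernoulli}(f_v)\ \text{ at a spike site},\qquad Y_v\sim\mathcal N(f_v,\sigma_v^2)\ \text{ at a rhythm site}.\tag{2}$$

The numbers $\mu_v$ and $\sigma_v>0$ depend only on $i_v$. At rhythm sites, the noises $\varepsilon_v=Y_v-f_v$ are independent Gaussian variables.

Throughout the article, the interaction functions are absolutely summable. We also assume that $f_v\in[0,1]$ at spike sites for every past, which is the purpose of condition (3) of [18].

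## 3. Existence of a block stationary solution

For rhythm sites $v,u$, let

$$Q_{vu}=\sum_{\chi\text{ unbounded}}\big|h^{i_v}_{i_u,\chi}(t_v-t_u)\big|\,\mathbb 1_{t_u<t_v}.$$

Let $\bar\mu_v$ be $|\mu_v|$ plus the sum of the sup norms of the other terms of (1), namely the spike terms and the terms with a bounded mask. Then

$$|f_v|\le\bar\mu_v+\sum_uQ_{vu}|Y_u|.\tag{3}$$

On periodic vectors, $Q$ acts as the finite matrix $\bar Q_{vu}=\sum_{b\in\mathbb Z}Q_{v,u+b2^J}$, indexed by the rhythm sites of one block.

**Assumption (S).** The spectral radius of $\bar Q$ is less than 1.

This assumption is void when the masks are bounded. Under (S), we set

$$Q^*=\sum_{k\ge0}Q^k,\qquad \theta=Q^*(\bar\mu+\sigma),$$

so that $\theta$ is a finite periodic vector.

**DEFINITION 3.1 (Admissible process).** A process is admissible if it satisfies (2) at all sites and $\sup_v\mathbb E|Y_v|<\infty$, or if it vanishes before some time $t_0\le0$ and satisfies (2) from $t_0$ on.

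**THEOREM 3.2.** *Under (S), there exists an integrable block stationary solution of (2). Moreover, every admissible process satisfies, for all rhythm sites $v$ and all $x\geq0$,*

$$\mathbb P\big(|Y_v|>\theta_v(1+x)\big)\le e^{-x^2/2}.$$

Let us compare this with Theorem 3.2 of [18], using the notation of that article. Its hypothesis forces $\sum_be_b<2^{-J}$, and hence

$$(K\vee1)\sum_{k\ge1}\big(\|H^S(k)\|_{1,\infty}+\|H^W(k)\|_{1,\infty}\big)<1 .$$

The column sums of $\bar Q$ are then less than 1, so (S) holds. In particular, the solution built in [18] has moments of all orders even with unbounded masks, a point left open there. Under (S) alone, we claim neither uniqueness nor weak dependence. They are not needed below.

Assumption (S) cannot be weakened in general. Suppose that the equations of the rhythms have positive $\mu_v$, non-negative interaction functions and the single mask $|\cdot|$. For an integrable block stationary solution, the positive vector $x_v=\mathbb E|Y_v|$ satisfies $x\ge\mu+\bar Qx$, which implies (S).

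The proof relies on the envelope $\bar Y=Q^*(\bar\mu+|\varepsilon|)$. For a process started at $t_0$, we complete $\varepsilon$ by independent noises before $t_0$.

**LEMMA 3.3.** *Under (S), every admissible process satisfies $|Y_v|\vee|f_v|\le\bar Y_v$ a.s. at rhythm sites, and $\mathbb E\bar Y_v^2\le\theta_v^2$. If $v_1,\dots,v_k$ are distinct block translates of $v$, then for $x\ge0$,*

$$\mathbb P\Big(\frac1k\sum_{l=1}^k\bar Y_{v_l}^2>\theta_v^2(1+x)^2\Big)\le e^{-kx^2/2}.$$

## 4. Sparse estimation by Lasso criterion

From now on, we also require the spikes to keep some randomness, as in [14, 15].

**Assumption (N).** For each neuron $m$, there is $\sigma_m>0$ such that $f_v(1-f_v)\ge\sigma_m^2$ at all its sites $v$ and for every past. We write $\sigma_v=\sigma_m$ at these sites.

### 4.1. Dictionary of additive functions

Fix the index $i$ to be explained. Let $\mathbb T$ be the set of its times and $n_i$ their number per block. We observe $N$ blocks, that is, the times $0:T$ with $T=N2^J-1$, and the $A=B2^J$ preceding times, where $B\ge1$ is an integer. Unless otherwise stated, sums over $t$ run over the $n=Nn_i$ elements of $\mathbb T\cap 0:T$. As in [18], $\|q\|^2=\sum_tq_t^2$ for a sequence $q$, and the target is $f^i=(f_{(i,t)})_t$.

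**DEFINITION 4.1 (Additive function).** A function $\phi$ of the past is additive, with maximal lag at most $A$, if its value at time $t$ is

$$\phi_t=\sum_{u:\ t-A\le t_u<t}g_{\phi,t,u}(Y_u),$$

where the $g_{\phi,t,u}$ are Lipschitz functions depending on $(t,u)$ only through $i_u$ and $t-t_u$. We set $g_{\phi,t,u}=0$ at the other sites.

Apart from the constant, all the examples in Section 4.1 of [18] are additive. They include spike counts, population counts, masked coefficients, powers and half-period functions.

Let $\Phi$ be a finite dictionary of additive functions. For $a\in\mathbb R^\Phi$, put $f_{a,t}=\sum_\phi a_\phi\phi_t$ and $g_{a,t,u}=\sum_\phi a_\phi g_{\phi,t,u}$. With $\bar\phi=n^{-1}\sum_t\phi_t$, define

$$G_{\phi\phi'}=\sum_t\phi_t\phi'_t,\qquad G^\circ_{\phi\phi'}=\sum_t(\phi_t-\bar\phi)(\phi'_t-\bar\phi'),\qquad D=\frac1N\max_\phi G^\circ_{\phi\phi}.$$

Note that $G\succeq G^\circ$. The size of the dictionary functions is measured by

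$$\beta=\max_{\phi,t}\sum_u\big(|g_{\phi,t,u}(0)|+2\theta_u\operatorname{Lip}(g_{\phi,t,u})\big),$$

with the convention $\theta_u=1/2$ at spike sites. For a bounded dictionary, one may take $\beta=\max_\phi\|\phi\|_\infty$ instead.

### 4.2. Reference matrix and constants

We attach to each site $u$ a reference law $\pi_u$ on a set $E_u$ divided into $k_u$ *cells*. These objects depend only on $i_u$. They enter the bounds, not the estimator.

- At a spike site, $E_u=\{0,1\}$ is a single cell and $\pi_u$ is a Bernoulli law of variance $\sigma_u^2$. We put $\tau_u=2\sigma_u$.
- At a rhythm site, $\pi_u$ is uniform on a bounded interval $E_u$, which is cut into $k_u$ intervals of equal length. Both $E_u$ and $k_u\geq1$ may be chosen freely. We put $\tau_u=1$.

Let $\bar k=\max_uk_u$. Let $\operatorname{var}_u(g)=\sum_C\pi_u(C)\operatorname{Var}_{\pi_u}(g\mid C)$, where $C$ runs over the cells. The *reference matrix* $\Sigma$ is defined by

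$$a^\top\Sigma a=\sum_{t\in\mathbb T\cap 0:2^J-1}\ \sum_u\operatorname{var}_u(g_{a,t,u})=\sum_{u:\,0\le t_u<2^J}\ \sum_{t\in\mathbb T}\operatorname{var}_u(g_{a,t,u}),\tag{4}$$

the two sums being equal by periodicity. With one cell per site, $\Sigma$ is the covariance matrix per block of the dictionary fed with independent variables. Let $\kappa_0$ be its smallest eigenvalue.

The matrix $\Sigma$ does not involve the interaction functions. It is block diagonal if each $\phi$ involves one index, and diagonal if the $\phi$'s involve disjoint sets of sites. For large enough intervals $E_u$, the condition $\kappa_0>0$ only says that no non-trivial combination $f_a$ is deterministic. This is what we call an *identifiable* dictionary.

Let $\eta$ be such that, for all $a$, all $u$ and all $y,y'$ in a common cell,

$$\sum_{t\in\mathbb T}\big(g_{a,t,u}(y)-g_{a,t,u}(y')\big)^2\le\eta\,a^\top\Sigma a.\tag{5}$$

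A finite $\eta$ exists by (4), since the dimension is finite and a continuous $g$ with $\operatorname{var}_u(g)=0$ is constant on cells. If the $g$'s are affine on each cell, then $\eta=12\bar k\vee\max_m\sigma_m^{-2}$ is suitable. This is the case for the masks of [18] with truncation level $w$, if $E_u=[-2w,2w]$ and 4 divides $k_u$. When $i$ is a neuron, the $2^J$ sites of neuron $m$ contribute equally to (4), so $\sigma_m^{-2}$ may be replaced by $(2^J\sigma_m^2)^{-1}$.

The interactions enter through three numbers. At a rhythm site, let $r_u=\bar\mu_u$ if row $u$ of $Q$ vanishes, and $r_u=4\theta_u$ otherwise. Let $\omega\ge1$ be such that, as measures,

$$\pi_u\le\omega\,\mathcal N(x,\sigma_u^2)\quad\text{for all rhythm sites }u\text{ and all }|x|\le r_u .$$

Next, let

$$H_{vu}=\sup_{y,y'\text{ in a common cell of }u}\frac{|h_{vu}(y)-h_{vu}(y')|}{\sigma_v},\qquad \Gamma=\sup_u\sum_vH_{vu}^2,\qquad\Lambda=\big\|(H_{vu}\tau_u)_{v,u}\big\|_{\ell^2\to\ell^2},$$

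with $H_{vu}=0$ unless $t_u<t_v$. By Schur's test, $\Lambda^2$ is at most the product of the largest row sum and the largest column sum of $(H_{vu}\tau_u)$. Hence $\Gamma$ and $\Lambda$ are finite. Finally, set

$$\mathcal K=e^\Gamma(\sqrt\omega+\Lambda)^2,\qquad \kappa=\frac{\kappa_0}{64\,\mathcal K},\qquad N_0=1728\,(\omega\bar kB+\mathcal K\eta).$$

### 4.3. Restricted eigenvalues

Our main result compares $G^\circ$ with $\Sigma$. It has the form of the inequality proved in [16] for independent Gaussian rows.

**THEOREM 4.2.** *Assume (S) and (N). Let the process be admissible, let $\Phi$ be additive with maximal lag at most $A=B2^J$, and let $N\ge2N_0\log(2\#\Phi)$. There is an event $\Omega_1$ of probability at least $1-(1+5PA)e^{-N/N_0}$ on which*

$$\forall a\in\mathbb R^\Phi,\qquad a^\top G^\circ a\ \ge\ \frac{N}{32\,\mathcal K}\,a^\top\Sigma a-3N_0D\log(2\#\Phi)\,|a|_1^2,\tag{6}$$

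*and on which $\|\phi\|^2\le n\beta^2$ for all $\phi\in\Phi$, so that $D\le n_i\beta^2$.*

Recall that a matrix $G'$ has property $\mathbf{RE}(\kappa,c,s)$ if $x^\top G'x\ge\kappa\|x_S\|^2$ whenever

$$\#S\le s\quad\text{and}\quad|x_{S^c}|_1\le c|x_S|_1.\tag{7}$$

**COROLLARY 4.3.** *In the setting of Theorem 4.2, let $c>0$ and $s\geq1$. Assume that $\kappa_0>0$ and*

$$N\ \ge\ N_0\log(2\#\Phi)\,\max\Big(2,\ \frac{3(1+c)^2\,n_i\beta^2}{\kappa}\,s\Big).\tag{8}$$

*Then, on $\Omega_1$, (7) implies $x^\top G^\circ x\ge N\kappa\|x\|^2$. In particular, $G^\circ/N$ and $G/N$ satisfy $\mathbf{RE}(\kappa,c,s)$. The same conclusion holds at every point of $\Omega_1$ where (8) is true with the observed value $D$ in place of $n_i\beta^2$.*

This answers, for additive dictionaries, the question raised after Definition 4.7 of [18]. None of $\omega$, $\Gamma$, $\Lambda$ has to be small. They depend only on the total influence received and exerted by each site, and on the ratios $\theta_u/\sigma_u$, once the reference laws are fixed. The number of neurons, the number of LFPs and the length of the memory play no other role in $\mathcal K$.

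The constant $\mathcal K$ also remains bounded when spikes are rare. For instance, consider a network of neurons with $\sigma_m=\sigma$ and $|h^m_{m'}(d)|\le C\sigma^2$. Suppose that the sums of $|h^m_{m'}(d)|$ over $(m,d)$ and over $(m',d)$ are at most $C$. Then $\Gamma\le C^2$ and $\Lambda\le2C$, however small $\sigma$ is.

Lastly, multiplying $k_u$ by $k$ divides the width of the cells by $k$. One can therefore always make the contribution of rhythm sites to $\Gamma$ at most 1. For functions that are affine on the cells, this refinement divides $\operatorname{var}_u$ by exactly $k^2$. A rhythm driving many targets thus has a polynomial cost in their number.

### 4.4. Oracle inequality

Let $\Phi^i$ be either $\Phi$ or $\Phi\cup\{\mathbf 1\}$, the constant function having the label 0. The estimator of [18] is

$$\hat a\in\arg\min_{a\in\mathbb R^{\Phi^i}}\ \sum_t\big(Y_{(i,t)}-f_{a,t}\big)^2+\gamma\sum_{\phi\in\Phi^i}w_\phi|a_\phi|.\tag{9}$$

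Let $M^\phi=\sum_t\phi_t(Y_{(i,t)}-f_{(i,t)})$. We call *minimal weights* any non-negative statistics $d_\phi$ such that

$$\mathbb P\big(\forall\phi\in\Phi^i,\ |M^\phi|\le d_\phi\big)\ge1-\alpha.\tag{10}$$

Lemmas 4.5 and 4.6 of [18] propose such weights for bounded dictionaries. For any dictionary, one can take

$$d_\phi^2=\varsigma^2\big(n+\|\phi\|^2\big)\log\frac{1+\|\phi\|^2/n}{\alpha'^2},\qquad\alpha'=\frac{\alpha}{\#\Phi+1},\tag{11}$$

where $\varsigma$ is the standard deviation of the noise if $i$ is a rhythm, and $\varsigma=1/2$ if $i$ is a neuron. Indeed, Theorem 1 of [1], in dimension one, states that $\mathbb P(|M^\phi|>d_\phi)\le\alpha'$ whenever $\phi_t$ is predictable and the noise is conditionally $\varsigma$-sub-Gaussian.

If $\mathbf 1\in\Phi^i$, choose any $w_0\ge0$ and put $\lambda_0=d_0+\gamma w_0/2$. Otherwise put $\lambda_0=0$. For a fixed $\Theta\ge1$, we use positive weights such that

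$$w_\phi\ge d_\phi+\lambda_0|\bar\phi|\quad(\phi\in\Phi),\qquad \max_{\Phi}w_\phi\le\Theta\min_\Phi w_\phi.\tag{12}$$

Both requirements can be enforced from the data. Let $S(a)=\{\phi\in\Phi:a_\phi\ne0\}$.

**THEOREM 4.4.** *Assume (S) and (N). Let the process be admissible, and let $\Phi$ be additive with maximal lag at most $A$ and $\kappa_0>0$. Let $\gamma>2$, let the weights satisfy (10) and (12), and assume (8) with $c=2\Theta(\gamma+2)/(\gamma-2)$. Then, with probability at least $1-\alpha-(1+5PA)e^{-N/N_0}$, every solution of (9) satisfies*

$$\|f_{\hat a}-f^i\|^2\le\inf_{a:\ \#S(a)\le s}\Big\{\|f_a-f^i\|^2+\mathcal R(a)\Big\},\qquad \mathcal R(a)=\frac{\lambda_0^2}{n}+\frac{(\gamma+2)^2}{4\kappa}\sum_{\phi\in S(a)}\frac{w_\phi^2}{N}.$$

*If moreover $f^i=f_{a^*}$ with $\#S(a^*)\le s$, then on the same event $x=(\hat a_\phi-a^*_\phi)_{\phi\in\Phi}$ satisfies*

$$\sum_{\phi\in\Phi}w_\phi|x_\phi|\le\frac{6\,\mathcal R(a^*)}{\gamma-2},\qquad\|x\|\le\sqrt{\frac{\mathcal R(a^*)}{N\kappa}}\ \vee\ \frac{3\lambda_0^2}{(\gamma-2)\,n\min_\Phi w_\phi}.$$

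The remainder is that of Theorem 4.8 of [18], with the constant function accounted for by $\lambda_0^2/n$. The random RE hypothesis has been replaced by the deterministic condition (8), and $\kappa$ is explicit. The identity mask is now allowed in the dictionary, so that linear MVAR models can be fitted without truncation.

For an explicit rate, take (11), $w_0=0$, and the smallest constant weight allowed by (12). With $\mathcal L=\log((2+\beta^2)/\alpha'^2)$, we have $w_\phi^2\le6\varsigma^2n(1+\beta^2)\mathcal L$ on $\Omega_1$. Hence, for $\#S(a)\le s$,

$$\mathcal R(a)\le\varsigma^2\mathcal L\Big(2+\frac{3(\gamma+2)^2(1+\beta^2)\,n_i}{2\kappa}\,s\Big).$$

In the well-specified case, the coefficients are thus estimated at rate $\sqrt{s\mathcal L/N}$. Thresholding at the bound on $\|x\|$ recovers $S(a^*)$, and so the edges pointing to $i$, when the non-zero coefficients exceed twice this bound.

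## 5. Optimality on examples

In this section $J=0$, the processes are stationary, and $W^p_t$ is the coefficient of LFP $p$ at time $t$. All noises are standard Gaussian.

**PROPOSITION 5.1.** *Each of the following failures has probability at least $1/2$.*

1. *(Observation time.) Let $W^p_t=\varepsilon^p_t$ and $\Phi=\{B^{-1/2}\sum_{d=1}^BW^p_{t-d},\ p\in1:P\}$. If $l$ is an integer with $1\le l<s\log(P/(4s))/\log9$, then $G/N$ fails $\mathbf{RE}(\kappa',1,2s)$ for all $\kappa'>8N/(Bl)$.*
2. *(A rhythm with many targets.) Let $W^0_t=\varepsilon_t^0$ and $W^p_t=W^0_{t-1}+\varepsilon^p_t$ for $p\in1:k^2$. Let $\Phi=\{W^0_{t-2},W^1_{t-1},\dots,W^{k^2}_{t-1}\}$. Then $G/N$ fails $\mathbf{RE}(\kappa',1,1)$ for all $\kappa'>2k^{-2}$.*
3. *(A strong spike.) Let the $S_t$ be i.i.d. Bernoulli$(1/2)$, and $W_t=h(2S_{t-1}-1)+\varepsilon_t$ with $h\ge1$. Let $\Phi=\{2S_{t-2}-1,\ (-1)\vee W_{t-1}\wedge1\}$. Then $G/N$ fails $\mathbf{RE}(\kappa',1,2)$ for all $\kappa'>4e^{-(h-1)^2/2}$.*
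4. *(The constant function.) Let the $S^m_t$ be i.i.d. Bernoulli$(1/2)$. The Gram matrix of $\{\mathbf 1,S^1_{t-1},\dots,S^M_{t-1}\}$, divided by $N$, fails $\mathbf{RE}(\kappa',2,1)$ for all $\kappa'>2/M$.*

To compare with Section 4, take $E_u=[-1,1]$ at rhythm sites.

In Case 1, with one cell, $\kappa$, $\mathcal K$ and $\eta$ are absolute constants. Gaussian concentration gives $D\le4$ with probability at least $1-Pe^{-N/(2B)}$. For $B\le P$, $s\le\sqrt P$ and large $P$, Corollary 4.3 therefore gives RE from order $Bs\log P$ blocks, and the proposition shows that this order is necessary.

In Case 2, with $k$ cells for $W^0$ and one for the others, $\mathcal K$ is an absolute constant and $\kappa_0=1/(3k^2)$. Our $\kappa$ thus has the right order.

Case 3 shows that $\kappa/\kappa_0$ must sometimes be exponentially small in the squared strength of an interaction.

Case 4 explains why the constant is treated separately. For $\gamma\le6$, Theorem 4.8 of [18] applies there with probability above $1/2$ only if its RE constant is at most $2/M$. The constant $\kappa$ of Theorem 4.4 does not depend on $M$.

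## 6. Conclusion

Under (S) and (N), the Lasso for the HM-MVAR model satisfies an oracle inequality with high probability for identifiable additive dictionaries, with weights as in (12) and an observation time as in (8). The process need not be stationary or mixing.

Several questions remain. We do not treat dictionaries containing products of several sites, nor neurons with an absolute refractory period, which violate (N). Our constants are large, and for linear Gaussian models those of [2] depend better on the stability margin. The results give orders of magnitude and are not meant to calibrate an experiment.

## APPENDIX: PROOFS

### A.1. Proof of Lemma 3.3

By (3), $|Y|\le\bar\mu+|\varepsilon|+Q|Y|$ on rhythm sites. Iterating gives $|Y|\le\bar Y+Q^k|Y|$ for all $k$. If $\sup_v\mathbb E|Y_v|<\infty$, each coordinate of $Q^k|Y|$ tends to 0 in $L^1$ by (S). If the process starts at $t_0$, each coordinate vanishes for large $k$. Hence $|Y|\le\bar Y$, and $|f|\le\bar\mu+Q\bar Y\le\bar Y$. Minkowski's inequality gives $\mathbb E\bar Y_v^2\le\theta_v^2$.

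The matrix $(Q^*_{v_lu}\sigma_u)_{l,u}$ has row sums at most $\theta_v$. By periodicity, each of its columns consists of entries of the row $(Q^*_{vu}\sigma_u)_u$ taken at distinct sites. Its column sums, and therefore its operator norm, are also at most $\theta_v$.

Thus $(k^{-1}\sum_l\bar Y_{v_l}^2)^{1/2}$ is a $\theta_v/\sqrt k$-Lipschitz function of the standard Gaussian variables $\varepsilon_u/\sigma_u$, with mean at most $\theta_v$. A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2\lambda^2)}$ [3, Theorem 5.6]. We apply this to finite truncations of the series defining $\bar Y$ and conclude by monotone convergence. ∎

### A.2. Proof of Theorem 3.2

The tail bound is Lemma 3.3 with $k=1$. For existence, we use the Krylov–Bogoliubov argument.

Let $\mathbb P_k$ be the average of the laws of the processes started at the times $-b2^J$, $b\in1:k$. By Lemma 3.3, the second moments of the coordinates are uniformly bounded, so $(\mathbb P_k)$ is tight for the product topology. Let $\mathbb P_\infty$ be a limit point. It satisfies the same moment bounds. It is block stationary, since $\mathbb P_k$ and its translate by one block differ by at most $2/k$ in total variation.

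Fix a site $v$, a bounded continuous function $\Psi$ of finitely many preceding sites, and a bounded Lipschitz function $\vartheta$. Let $\bar\vartheta(x)$ be the mean of $\vartheta$ under the law (2) with $f_v=x$. This is a bounded Lipschitz function of $x$. Only boundedly many of the averaged processes start after $t_v$, so

$$\mathbb E_k\big[\Psi\,(\vartheta(Y_v)-\bar\vartheta(f_v))\big]\longrightarrow0 .$$

Replace $f_v$ by its value on the past set to zero beyond lag $d$. The integrand becomes bounded and continuous. By summability and the moment bounds, the error tends to 0 as $d\to\infty$, uniformly in $k\le\infty$. The expectation therefore vanishes under $\mathbb P_\infty$, which is (2). ∎

### A.3. Fluctuations of additive functionals

In this subsection, sites range over the finite set of those whose time lies in a given bounded interval of $[0,\infty)$. All expectations are conditional on the past of this interval. We write $\mathbb E_{<u}$ and $\mathbb E_{\le u}$ when we also condition on the sites before $u$, or up to $u$.

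Let $q_u$ be the conditional density of $Y_u$ given the preceding sites. It is positive. Densities, including that of $\pi_u$, refer to the counting or Lebesgue measure, both written $dy$. Let $\iota_u=\mathbb 1_{|f_u|\le r_u}$ at rhythm sites and $\iota_u=1$ at spike sites. Let $Y^{u\to z}$ be the configuration $Y$ with $Y_u$ replaced by $z$.

Let the $g_u$ be continuous functions with values in a Euclidean space. On each cell $C$, let $\psi_u$ be $g_u$ minus its average under $\pi_u(\cdot\mid C)$, and let $\psi_u=0$ outside $E_u$. Put

$$F=\sum_ug_u(Y_u),\qquad\rho_u^2=\int\|\psi_u\|^2d\pi_u,\qquad V=\sum_u\rho_u^2 .$$

**LEMMA A.1.** *There is a random vector $Z$ with $\mathbb E\|Z\|^2\le\mathcal KV$ such that, for every bounded measurable vector-valued function $\Psi$,*

$$\mathbb E\langle\Psi(Y),Z\rangle=\sum_u\mathbb E\Big[\iota_u\sum_C\frac{\mathbb 1_{Y_u\in C}}{q_u(C)}\int_C\big\langle\Psi(Y^{u\to y}),\psi_u(y)\big\rangle\,\pi_u(y)\,dy\Big].\tag{13}$$

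**PROOF.** *Step 1: construction.* For $v>u$, let $\ell_{vu}(z)$ be the conditional density of site $v$ at the point $Y_v$, computed from the past $Y^{u\to z}$ and divided by $q_v(Y_v)$. Then $\mathbb E_{<v}\ell_{vu}(z)=1$. Set

$$\xi_u=\iota_u\,\psi_u(Y_u)\frac{\pi_u(Y_u)}{q_u(Y_u)},\qquad L_u=\int_C\ \prod_{v>u}\ell_{vu}(z)\,\frac{q_u(z)}{q_u(C)}\,dz,\qquad Z=\sum_u\xi_uL_u .$$

Here $C$ is the cell containing $Y_u$. If there is none, then $\xi_u=0$ and we set $L_u=1$.

Let $\mathbf p$ be the joint density of $Y$. We have

$$\mathbf p(Y)\,\frac{q_u(z)}{q_u(Y_u)}\prod_{v>u}\ell_{vu}(z)=\mathbf p(Y^{u\to z}).$$

Write $\mathbb E\langle\Psi(Y),\xi_uL_u\rangle$ as an integral, insert this identity, and exchange the names of the variables $Y_u$ and $z$, which range over the same cell. This does not affect $\iota_u$ or $q_u(C)$, and gives the $u$th term of (13).

*Step 2: moments of $\xi_u$.* We have

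$$\mathbb E_{<u}\xi_u=0,\qquad\mathbb E_{<u}\|\xi_u\|^2\le\omega\rho_u^2,\qquad\mathbb E_{<u}\|\xi_u\|\le\tau_u\rho_u.\tag{14}$$

The first relation holds because $\int\psi_u\,d\pi_u=0$. At a rhythm site, the other two follow from $\iota_u\pi_u\le\omega q_u$ and from the Cauchy–Schwarz inequality. At a spike site, let $o=g_u(1)-g_u(0)$. Then $\rho_u=\sigma_u\|o\|$, and $\psi_u\pi_u$ takes the values $\pm\sigma_u^2o$. The two moments equal $\sigma_u^4\|o\|^2/(f_u(1-f_u))$ and $2\sigma_u^2\|o\|$, so (N) gives (14).

*Step 3: products of likelihood ratios.* Let $u\le u'<v$. Let $z$ be in the cell of $Y_u$ and $z'$ in that of $Y_{u'}$. The two substitutions change $f_v$ by amounts $x$ and $x'$ with $|x|\le\sigma_vH_{vu}$ and $|x'|\le\sigma_vH_{vu'}$. A direct computation gives

$$\mathbb E_{<v}[\ell_{vu}(z)\ell_{vu'}(z')]=\begin{cases}\exp(xx'/\sigma_v^2)&\text{at a rhythm site,}\\ 1+xx'/(f_v(1-f_v))&\text{at a spike site.}\end{cases}$$

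In both cases this differs from 1 by at most $e^{H_{vu}H_{vu'}}-1$.

Now multiply the factors $\ell_{vu}(z)\ell_{vu'}(z')$ one after the other. They are non-negative, so each new factor changes the expectation of the product by at most $e^{H_{vu}H_{vu'}}-1$ times its previous value. By induction, with $\Gamma_{uu'}=\sum_vH_{vu}H_{vu'}$,

$$\Big|\mathbb E_{\le u'}\prod_{v>u'}\ell_{vu}(z)\ell_{vu'}(z')-1\Big|\le e^{\Gamma_{uu'}}-1.\tag{15}$$

For $u=u'$, this and (14) give $\mathbb E\|\xi_uL_u\|^2\le e^\Gamma\omega\rho_u^2$.

*Step 4: cross terms.* Let $u<u'$, fix $z$ in the cell of $Y_u$, and write $\ell=\ell_{u'u}(z)$. Integrating (15) in $z'$, we find a variable $\epsilon$ with $|\epsilon|\le e^{\Gamma_{uu'}}-1$ such that

$$\mathbb E_{<u'}\Big[\xi_{u'}L_{u'}\prod_{v\ge u'}\ell_{vu}(z)\Big]=\mathbb E_{<u'}\big[\xi_{u'}\ell(1+\epsilon)\big]=\mathbb E_{<u'}\big[\xi_{u'}(\ell-1)(1+\epsilon)\big]+\mathbb E_{<u'}[\xi_{u'}\epsilon].$$

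The last equality uses $\mathbb E_{<u'}\xi_{u'}=0$. By Step 3,

$$\mathbb E_{<u'}(\ell-1)^2\le e^{H_{u'u}^2}-1\le H_{u'u}^2e^{H_{u'u}^2}.$$

Since only sites $v>u'$ contribute to $\Gamma_{uu'}$, we also have

$$\tfrac12H_{u'u}^2+\Gamma_{uu'}\le\tfrac12\sum_{v\ge u'}H_{vu}^2+\tfrac12\sum_vH_{vu'}^2\le\Gamma .$$

By (14) and Cauchy–Schwarz, the conditional expectation above therefore has norm at most $e^\Gamma\rho_{u'}(\sqrt\omega H_{u'u}+\tau_{u'}\Gamma_{uu'})$.

The remaining product $\prod_{u<v<u'}\ell_{vu}(z)$ is non-negative with conditional mean 1. Integrating in $z$ and using the last bound of (14), we obtain

$$\big|\mathbb E\langle\xi_uL_u,\xi_{u'}L_{u'}\rangle\big|\le e^\Gamma\,\tau_u\rho_u\,\rho_{u'}\big(\sqrt\omega H_{u'u}+\tau_{u'}\Gamma_{uu'}\big).$$

With $\tilde H=(H_{vu}\tau_u)$, summing over $u,u'$ gives

$$\mathbb E\|Z\|^2\le e^\Gamma\big(\omega V+2\sqrt\omega\,\rho^\top\tilde H\rho+\|\tilde H\rho\|^2\big)\le e^\Gamma(\sqrt\omega+\Lambda)^2V.\qquad∎$$

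**LEMMA A.2.** *Assume that $V>0$, and that $\|g_u(y)-g_u(y')\|\le\delta$ for all $u$ and all $y,y'$ in a common cell. Let*

$$R^2=4\Big(\frac{\omega\bar kV}{\mathcal K}+\delta^2\Big),\qquad U=\sum_u\frac{\rho_u^2}{V}(1-\iota_u)+\frac{2\mathcal K}{V}\big(\|F\|^2\wedge R^2\big).$$

*Then $0\le U\le1+8\omega\bar k+8\mathcal K\delta^2/V$ and $\mathbb EU\ge3/4$.*

**PROOF.** The bounds on $U$ are immediate. Let $\Pi$ be the projection on the closed ball of radius $R$ centered at 0. It is monotone: $\langle\Pi x-\Pi x',x-x'\rangle\ge0$. We apply (13) to $\Psi=\Pi(F)$.

Suppose that $Y_u\in C$. For $y\in C$, we can write $F(Y^{u\to y})=F_C+\psi_u(y)$, with $F_C$ not depending on $y$. Since $\psi_u$ is centered on $C$, the integral in (13) equals

$$\int_C\big\langle\Pi(F_C+\psi_u)-\Pi(F_C),\psi_u\big\rangle\,d\pi_u\ \ge\ 0 .$$

Both $F_C$ and $F_C+\psi_u(y)$ lie within $\delta\le R/2$ of $F$. If $\|F\|\le R/2$, they belong to the ball and the integral equals $\int_C\|\psi_u\|^2d\pi_u$. Therefore

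$$\mathbb E\langle\Pi(F),Z\rangle\ge\mathbb E\Big[\mathbb 1_{\|F\|\le R/2}\sum_uX_u\Big],\qquad X_u=\iota_u\sum_C\frac{\mathbb 1_{Y_u\in C}}{q_u(C)}\int_C\|\psi_u\|^2d\pi_u .$$

We have $\mathbb E_{<u}X_u=\iota_u\rho_u^2$. Moreover $X_u\le\omega\bar k\rho_u^2$, because $q_u(C)\ge1/(\omega\bar k)$ when $\iota_u=1$.

Put $x=\mathcal K\,\mathbb E(\|F\|^2\wedge R^2)/V$. Markov's inequality gives $\omega\bar k\,\mathbb P(\|F\|>R/2)\le x$. Lemma A.1 and Cauchy–Schwarz give $\mathbb E\langle\Pi(F),Z\rangle\le V\sqrt x$. Hence

$$\sum_u\frac{\rho_u^2}{V}\,\mathbb E\iota_u\le x+\sqrt x\le2x+\frac14,$$

which is $\mathbb EU\ge3/4$. ∎

### A.4. Proof of Theorem 4.2

Let $N'=\lfloor N/(3B)\rfloor$. Since $N\ge9B$, we have $N'\ge N/(4B)$.

*Step 1: control of the envelope.* Let $\Omega_0$ be the event on which, for rhythm sites $u$,

$$\frac1{N'}\sum_{b=0}^{N'-1}\bar Y_{u+3bA}^2\le4\theta_u^2\ \ \text{ if }0\le t_u<3A,\qquad\frac1N\sum_{b=0}^{N-1}\bar Y_{u+b2^J}^2\le4\theta_u^2\ \ \text{ if }-A\le t_u<2^J .$$

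There are at most $5PA$ conditions. By Lemma 3.3, $\mathbb P(\Omega_0^c)\le5PAe^{-N'/2}\le5PAe^{-N/N_0}$.

On $\Omega_0$, Minkowski's inequality gives $N^{-1}\sum_b\phi_{t+b2^J}^2\le\beta^2$ for each $t\in\mathbb T\cap0:2^J-1$. Hence $\|\phi\|^2\le n\beta^2$. This bound is trivial if $\beta=\max_\phi\|\phi\|_\infty$.

By (3) and the definition of $r_u$, the equality $\iota_u=0$ forces $\bar Y_u>4\theta_u$. Hence, on $\Omega_0$, every site with $0\le t_u<3A$ satisfies

$$\sum_{b=0}^{N'-1}(1-\iota_{u+3bA})\le N'/4.\tag{16}$$

*Step 2: a fixed vector.* Fix $a$ with $a^\top\Sigma a>0$. For $b\in0:N'-1$, the $b$th window is the set of sites with times in $[3bA,3(b+1)A)$. Let

$$I_b=\mathbb T\cap[(3b+1)A,3(b+1)A),$$

a set of $2Bn_i$ times. For $t\in I_b$, the variable $f_{a,t}$ involves only sites of the $b$th window. Let $F_b\in\mathbb R^{I_b}$ be the vector $(f_{a,t})_{t\in I_b}$ minus its mean over $I_b$. Then

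$$a^\top G^\circ a=\min_{x\in\mathbb R}\sum_t(f_{a,t}-x)^2\ge\sum_b\|F_b\|^2.\tag{17}$$

The vector $F_b$ has the form studied in Section A.3, with $g_u(y)$ equal to $(g_{a,t,u}(y))_{t\in I_b}$ minus its mean over $I_b$. Before this centering, the vector is supported in $(t_u,t_u+A]$, and so on at most half of $I_b$. By Cauchy–Schwarz, centering any vector with such a support keeps at least half of its squared norm. With (4) and (5), this gives

$$V\ge\frac12\sum_{t\in I_b}\sum_u\operatorname{var}_u(g_{a,t,u})=B\,a^\top\Sigma a,$$

and we can take $\delta^2=\eta\,a^\top\Sigma a\le\eta V/B$. By periodicity, $V$ and the $\rho_u$'s are the same in all windows.

Let $U_b$ be the variable of Lemma A.2 for the $b$th window. It is determined at the end of this window, and its mean given the past of the window is at least $3/4$. It lies in $[0,\bar U]$, with $\bar U=9(\omega\bar k+\mathcal K\eta/B)$.

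Since $e^{-y/3}\le1-5y/18$ on $[0,1]$, the conditional mean of $e^{-U_b/(3\bar U)}$ is at most $e^{-5/(24\bar U)}$. Successive conditioning and Markov's inequality yield

$$\mathbb P\Big(\sum_bU_b\le\frac{N'}2\Big)\le\exp\Big(\frac{N'}{6\bar U}-\frac{5N'}{24\bar U}\Big)=e^{-N'/(24\bar U)}\le e^{-2N/N_0}.$$

On $\Omega_0$, by (16), the terms containing $1-\iota_u$ contribute at most $N'/4$ to $\sum_bU_b$. If also $\sum_bU_b>N'/2$, then $\sum_b\|F_b\|^2\ge N'V/(8\mathcal K)$. By (17), the matrix

$$\Xi=G^\circ-\frac N{32\mathcal K}\Sigma$$

therefore satisfies

$$\mathbb P\big(\Omega_0\cap\{a^\top\Xi a<0\}\big)\le e^{-2N/N_0}.\tag{18}$$

This also holds when $a^\top\Sigma a=0$, since $G^\circ\succeq0$.

*Step 3: all vectors.* Let $l=\lfloor N/(N_0\log(2\#\Phi))\rfloor\ge2$. At most $(2\#\Phi)^l\le e^{N/N_0}$ vectors are sums of $l$ signed canonical basis vectors. Let $\Omega_1$ be the part of $\Omega_0$ where $\tilde a^\top\Xi\tilde a\ge0$ for every such vector $\tilde a$. By (18), $\Omega_1$ has the announced probability.

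Fix a point of $\Omega_1$ and a vector $a$ with $|a|_1=1$. Following Maurey, let $\tilde a$ be the sum of $l$ independent auxiliary vectors, each equal to $\operatorname{sign}(a_\phi)e_\phi$ with probability $|a_\phi|$. Averaging the inequality $\tilde a^\top\Xi\tilde a\ge0$ gives

$$0\le l(l-1)\,a^\top\Xi a+l\sum_\phi|a_\phi|\,\Xi_{\phi\phi}\le l(l-1)\,a^\top\Xi a+lND .$$

Since $l-1\ge(l+1)/3\ge N/(3N_0\log(2\#\Phi))$, inequality (6) follows by homogeneity. ∎

### A.5. Proof of Corollary 4.3

Under (7), $|x|_1^2\le(1+c)^2s\|x\|^2$. The first term on the right of (6) is at least $2N\kappa\|x\|^2$. By (8), or by its version with $D$, the subtracted term is at most $N\kappa\|x\|^2$. ∎

### A.6. Proof of Theorem 4.4

We work on the intersection of $\Omega_1$ with the event in (10). Fix $a$ with $S=S(a)$ of size at most $s$. Let $\Delta=\hat a-a$, and let $x$ be its restriction to $\Phi$. As in [9, 14], we start from the first order condition for (9), which gives

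$$\|f_{\hat a}-f^i\|^2-\|f_a-f^i\|^2+\|f_\Delta\|^2=2\langle f_{\hat a}-f^i,f_\Delta\rangle\le\sum_{\phi\in\Phi^i}\big[2d_\phi|\Delta_\phi|+\gamma w_\phi(|a_\phi|-|\hat a_\phi|)\big].$$

Let $\bar f_\Delta$ be the empirical mean of $f_\Delta$, so that $\|f_\Delta\|^2=n\bar f_\Delta^2+x^\top G^\circ x$. If the constant is in the dictionary, then $\Delta_0=\bar f_\Delta-\sum_\Phi\bar\phi\,x_\phi$. Its term in the sum is thus at most

$$2\lambda_0|\Delta_0|\le n\bar f_\Delta^2+\frac{\lambda_0^2}n+2\lambda_0\sum_{\phi\in\Phi}|\bar\phi||x_\phi| .$$

Put $I=\sum_Sw_\phi|x_\phi|$ and $O=\sum_{\Phi\setminus S}w_\phi|x_\phi|$. With or without the constant, (12) yields

$$\|f_{\hat a}-f^i\|^2-\|f_a-f^i\|^2+x^\top G^\circ x\le\frac{\lambda_0^2}n+(\gamma+2)I-(\gamma-2)O.\tag{19}$$

*First case: $(\gamma-2)O>2(\gamma+2)I$.* The right-hand side of (19) is at most $\lambda_0^2/n-(\gamma-2)O/2$, and the oracle inequality follows.

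If $a=a^*$, the left-hand side is non-negative. Hence $I+O\le\frac32O\le3\lambda_0^2/((\gamma-2)n)$, which gives both bounds on $x$.

*Second case: $(\gamma-2)O\le2(\gamma+2)I$.* By (12), the vector $x$ satisfies (7). Corollary 4.3 gives $x^\top G^\circ x\ge N\kappa\|x\|^2$. Moreover,

$$(\gamma+2)I\le N\kappa\|x\|^2+\frac{(\gamma+2)^2}{4N\kappa}\sum_{\phi\in S}w_\phi^2.\tag{20}$$

Inserting (20) in (19) proves the oracle inequality.

If $a=a^*$, then $N\kappa\|x\|^2\le\|f_\Delta\|^2\le\mathcal R(a^*)$. By (20), $(\gamma+2)I\le2\mathcal R(a^*)$. Finally,

$$I+O\le\frac{3(\gamma+2)I}{\gamma-2}\le\frac{6\mathcal R(a^*)}{\gamma-2}.\qquad∎$$

### A.7. Proof of Proposition 5.1

*Case 1.* We use the following result of [7]. If a matrix $X'$ with $P$ columns is such that every $2s$-sparse vector $z$ minimizes $|z'|_1$ subject to $X'z'=X'z$, then $X'$ has at least $s\log(P/(4s))/\log9$ rows.

Choose at most $l$ times in $0:N-1$ such that every $t\in0:N-1$ is within distance $N/l$ of one of them. Let $X'$ be the matrix of the rows $(\phi_t)_{\phi\in\Phi}$ at these times. By the quoted result, there are a $2s$-sparse $z$ and an $x\in\ker X'$ with $|z+x|_1<|z|_1$.

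Consequently, $\ker X'$ contains a unit vector $x$ with $|x_{S^c}|_1\le|x_S|_1$, where $S$ is the set of its $2s$ largest coordinates in absolute value. We choose $x$ as a measurable function of $X'$. Since

$$\|x_{S^c}\|^2\le\frac{|x_{S^c}|_1|x_S|_1}{2s}\le\|x_S\|^2,$$

we have $\|x_S\|^2\ge1/2$.

The columns of the design are i.i.d. Gaussian vectors, and $\operatorname{Var}(\phi_t-\phi_{t'})\le2|t-t'|/B$. By Gaussian regression, each row is a linear combination of the rows of $X'$ plus a centered vector independent of $X'$. The coordinates of this vector are independent, with variance at most $2N/(Bl)$. Since $X'x=0$, we get $\mathbb E[x^\top Gx/N]\le2N/(Bl)$. Markov's inequality concludes.

*Cases 2 to 4.* We again apply Markov's inequality to $x^\top Gx/N$, whose mean is $\mathbb Ef_{x,t}^2$.

- In Case 2, take $x=(1,-k^{-2},\dots,-k^{-2})$, with $S$ the first coordinate. Then $\mathbb Ef_{x,t}^2=k^{-2}$.
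- In Case 3, take $x=(1,-1)$, with $S$ both coordinates. Then $|f_{x,t}|\le2$, and $f_{x,t}\ne0$ has probability at most $e^{-(h-1)^2/2}$.
- In Case 4, take $x=(1,-2/M,\dots,-2/M)$, with $S$ the first coordinate. Then $\mathbb Ef_{x,t}^2=1/M$. ∎
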